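\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eFM}{\varepsilon_{\mathrm{FM}}}
\newcommand{\vorc}{v^{\mathrm{orc}}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\PL}{PL}
\DeclareMathOperator{\VR}{VR}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A Short Proof of the Wasserstein Error Bound\\ for Population-Level Ranking Generation}}
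\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{shi} generates synthetic rankings by embedding Plackett--Luce utilities in a latent simplex with $K$ vertices and training a flow on the estimated weights. The main theorem there bounds the Wasserstein error by an estimation error, an oracle velocity error and the Euler step size. It assumes a bounded and well-conditioned latent model, stable vertex recovery, a log-moment condition, and velocity fields that are jointly Lipschitz in space and time with fixed constants. We give a short, self-contained proof under the same hypotheses. No comparison between trained flows is needed, because the Lipschitz assumption keeps the oracle velocity error away from zero whenever $K\ge2$. The same fact shows that the stated bound does not tend to zero for $K\ge2$. We therefore also let the Lipschitz constant in time grow linearly in space. For a fixed latent law, the bound then holds with the error of the trained field in place of the oracle error. If the loss is minimized exactly, it holds with the oracle error and one extra term, which vanishes under suitable clipping. An example shows that mean-square accuracy of the weights is not enough to remove that term.
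\end{abstract}

\section{Introduction}
Ranking data record how the members of a population order a common set of items. Most statistical work uses such data to estimate preferences. \citet{shi} instead aims to simulate new members of the population, and proposes latent preference simplex embedding with flow matching (LPSE-FM) for this purpose.

Formally, each of $m$ rankers reports a list of length of order $L$, drawn from $n$ items, and each ranker's utility vector is a convex combination of $K$ latent vectors. Put
\begin{equation}\label{eq:delta}
\delta=\sqrt{\Bigl(\frac KL+\frac{Kn}{mL}\Bigr)\log(mnL)} .
\end{equation}
Under the hypotheses recalled in Section~\ref{sec:theory}, Theorem~6 of \citet{shi} states that the generated weights and rankings have Wasserstein error $O_\PP(\delta+\eFM+N^{-1})$. Here $N$ counts the Euler steps, and $\eFM$ is the velocity error of an oracle that is trained on the true weights. The theorem is reached through four others: a likelihood rate, recovery of the weights, a comparison of the trained flow with the oracle flow, and an analysis of the discretized oracle flow. The comparison is delicate, since it concerns the response of a training procedure to a change in its data. This raises a question:
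\begin{center}
\emph{Can the bound be proved without comparing two trained flows?}
\end{center}

\subsection{A coupling, an induction and a lower bound}
It can, from three elementary facts.

First, changing one clock in the exponential representation of the Plackett--Luce model moves the ranking by at most $4/n$. This passes from utilities to rankings for all list lengths at once. Second, an induction on the list length bounds the Hellinger affinity between two Plackett--Luce laws. Markov's inequality and a union bound then give the likelihood rate, with no analysis of the gradient or Hessian. Third, for $K\ge2$, fields that are jointly Lipschitz with fixed constants cannot approximate the true velocity arbitrarily well. This is seen by inspecting the times $0$, $1/2$ and $1$. The simplex is bounded, so the error in the latent law is automatically $O_\PP(\eFM)$.

The third fact replaces weight recovery, the comparison of flows and the discretization analysis. It also exposes a weakness of the theorem: for $K\ge2$ the bound is true, but it does not imply consistency. Section~\ref{sec:relaxed} therefore gives bounds that can tend to zero, under a weaker Lipschitz assumption. That section is not needed for the main theorem.

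\subsection{Related work}
The model, the method and the statement of Theorem~\ref{thm:main} are due to \citet{shi}. So are the rates in Theorems~\ref{thm:mle} and~\ref{thm:relaxed}(a). We use none of that paper's results. We have not seen its supplementary material, so our comparisons refer to the chain of theorems in its main text. We know of no other proof.

Likelihood rates for the Plackett--Luce model were obtained by \citet{hajek} for a single utility vector, and by \citet{negahban} and \citet{wu} for low-rank utility matrices. Combining Hellinger bounds with a finite net is classical \citep{lecam,wong}; the step specific to rankings is Lemma~\ref{lem:affinity}. The clock representation is also classical \citep{yellott}. \citet{wu} combine it with bounded differences to control the likelihood, and we apply the same idea to a distance between rankings.

For flow matching \citep{lipman}, Wasserstein bounds in terms of the velocity error go back to \citet{albergo} and \citet{benton}. Discretized versions are given by \citet{zhou} and \citet{steph}, among others. Lemma~\ref{lem:euler} is a variant of these results that involves no exact flow. Time regularity with linear growth in space appears in \citet{steph}. The last step in the proof of Proposition~\ref{prop:floor} uses the known fact that the velocity of a bounded target behaves like $-x/(1-t)$ at infinity; see, for example, Appendix~B.2 of the preprint arXiv:2612.19301.

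\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\one$ for a vector of ones, $[\,\cdot\,]_+$ for the entrywise positive part, and $\Delta^{K-1}$ for the probability simplex in $\R^K$. The norm $\|\cdot\|$ is the Euclidean or operator norm, while $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the Frobenius and entrywise maximum norms. The Euclidean Wasserstein distances are $W_1$ and $W_2$. Throughout, $n\ge2$, $L\ge1$ and $d=K-1$. Limits are taken along a sequence of problems in which the quantities called constants stay fixed, and $\lesssim$ hides a factor depending only on those quantities.

\section{The LPSE-FM method}
\subsection{Latent preference simplex}
For $q\in\R^n$ and $\ell\in[n]$, the Plackett--Luce law $\PL_\ell(q)$ gives a list $(i_1,\dots,i_\ell)$ of distinct items the probability
\[
\prod_{k=1}^{\ell}\frac{e^{q_{i_k}}}{\sum_{i\notin\{i_1,\dots,i_{k-1}\}}e^{q_i}} .
\]
Fix a constant $B>0$ and let $\mathcal H=\{H\in\R^{n\times K}:H^\top\one=0,\ \|H\|_{\max}\le B\}$ be the parameter space for the latent utilities. The model has parameters $H\in\mathcal H$ and a law $\PP_\pi$ on $\Delta^{K-1}$. The columns of $\Pi=[\pi_1,\dots,\pi_m]$ are i.i.d.\ from $\PP_\pi$, and $Q=H\Pi=[q_1,\dots,q_m]$. Given $\Pi$, the observed rankings $R_j\sim\PL_{L_j}(q_j)$ are independent.

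\subsection{Likelihood-based estimation}
Let $\mathcal Q$ be the set of products $H'\Pi'$ with $H'\in\mathcal H$ and all $m$ columns of $\Pi'$ in $\Delta^{K-1}$. The estimator $\widehat Q=[\hat q_1,\dots,\hat q_m]$ maximizes the log-likelihood $\Lambda$ over $\mathcal Q$. A vertex recovery procedure returns $\widehat H=\VR(\widehat Q)$. The weights are estimated by truncated barycentric coordinates:
\[
\check\pi_j\in\operatorname*{arg\,min}_{x:\,\one^\top x=1}\|\hat q_j-\widehat Hx\|,\qquad
\hat\pi_j=\frac{[\check\pi_j]_+}{\one^\top[\check\pi_j]_+},\qquad
\widehat\Pi=[\hat\pi_1,\dots,\hat\pi_m].
\]

\subsection{Flow matching}
Let $T(\pi)=(\log(\pi_k/\pi_K))_{k\le d}$, and let $\PP_Z$ be the image of $\PP_\pi$ under $T$. Take independent $Z_0\sim\mathcal N(0,I_d)$ and $Z_1\sim\PP_Z$, and set $Z_t=(1-t)Z_0+tZ_1$. The true velocity $v^*$ and the error $\cE(v)$ of a field $v:\R^d\times[0,1]\to\R^d$ are defined by
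\[
v^*(x,t)=\E[Z_1-Z_0\mid Z_t=x],\qquad
\cE(v)^2=\int_0^1\E\|v(Z_t,t)-v^*(Z_t,t)\|^2\,dt .
\]
The expectation is over $(Z_0,Z_1)$ only. For a law $\mu$ on $\R^d$, with $Z\sim\mu$ independent of $Z_0$, the training loss is
\[
\cL(v;\mu)=\int_0^1\E\bigl\|v\bigl((1-t)Z_0+tZ,t\bigr)-(Z-Z_0)\bigr\|^2dt .
\]
Let $\hat\mu$ be the empirical law of the points $\hat z_j=T(\hat\pi_j)$. Training on $\hat\mu$ selects a field $\hat v$ from a class $\mathcal V$. Training on the points $z_j=T(\pi_j)$ instead selects the oracle field $\vorc\in\mathcal V$.

With $t_k=k/N$, the Euler map $\Phi_v$ applies the steps $S_k(x)=x+v(x,t_k)/N$ for $k=0,\dots,N-1$ in turn. The generated weight is $\tilde\pi=T^{-1}(\Phi_{\hat v}(Z_0))$, and its law given $\hat v$ is denoted by $\widehat\PP_\pi$. A synthetic ranking of length $\ell$ is drawn from $\PL_\ell(\widehat H\tilde\pi)$.

\begin{remark}
The map $T$ is undefined on the boundary of the simplex, so a convention is needed there. \citet{shi} suggests clipping, which raises every coordinate of $\hat\pi_j$ to at least some $\kappa>0$ and renormalizes. The results of Section~\ref{sec:theory} hold for every convention and every training rule with values in $\mathcal V$.
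\end{remark}

\section{Theoretical properties}\label{sec:theory}
In a top-$\ell$ list $r$, the unlisted items are tied below the listed ones. Let $s_r(a,b)$ be $1$, $-1$ or $0$ according as item $a$ is above, below or tied with item $b$. We write $W_{1,\tau}$ for the $1$-Wasserstein distance associated with the normalized Kemeny--Snell metric
\[
d_\tau(r,r')=\frac12\binom n2^{-1}\sum_{a<b}|s_r(a,b)-s_{r'}(a,b)|\in[0,1].
\]
Let $\PP^{(\ell)}_{H,\mu}=\int\PL_\ell(H\pi)\,\mu(d\pi)$. The quantity to be bounded is
\[
\Err=W_1(\PP_\pi,\widehat\PP_\pi)+\sup_{\ell\in[n]}W_{1,\tau}\Bigl(\PP^{(\ell)}_{H,\PP_\pi},\PP^{(\ell)}_{\widehat H,\widehat\PP_\pi}\Bigr).
\]
The first result controls the second term by the first and by the error in $H$.

\begin{proposition}[Wasserstein reduction]\label{prop:decode}
For all $H,H'\in\R^{n\times K}$, all laws $\mu,\mu'$ on $\Delta^{K-1}$ and all $\ell\in[n]$,
\[
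W_{1,\tau}\bigl(\PP^{(\ell)}_{H,\mu},\PP^{(\ell)}_{H',\mu'}\bigr)\le\frac4{\sqrt n}\bigl\{\|H\|\,W_1(\mu,\mu')+\|H-H'\|_F\bigr\}.
\]
\end{proposition}

The hypotheses of \citet{shi} on the estimation stage are collected in one condition.

\begin{condition}\label{cond}
The following hold, with positive constants $c_H,C_H,c_\Pi,C_\Pi,C_{\mathrm{VH}}$.
\begin{enumerate}
\item[(a)] $L\lesssim L_j\lesssim L$ for all $j$, and $\delta\to0$.
\item[(b)] The eigenvalues of $n^{-1}H^\top H$ lie in $[c_H,C_H]$, and those of $m^{-1}\Pi\Pi^\top$ lie in $[c_\Pi,C_\Pi]$.
\item[(c)] $n^{-1}\|\VR(Q^\star)-H\|_F^2\le C_{\mathrm{VH}}(mn)^{-1}\|Q^\star-Q\|_F^2$ for every $Q^\star\in\R^{n\times m}$.
\end{enumerate}
\end{condition}

The trace of $m^{-1}\Pi\Pi^\top$ is at most one. Hence (b) gives $K\le1/c_\Pi$, and $K$ is bounded.

\begin{theorem}[Likelihood rate]\label{thm:mle}
Under Condition~\ref{cond},
\[
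\frac1{mn}\|\widehat Q-Q\|_F^2+\frac1n\|\widehat H-H\|_F^2=O_\PP(\delta^2).
\]
\end{theorem}

The hypotheses on the flow are the next three, numbered as in \citet{shi}.

\begin{assumption}[Jointly Lipschitz fields]\label{ass:lip}
There are constants $L_v,B_v$ such that every $v\in\mathcal V$ satisfies, for all $x,y\in\R^d$ and $s,t\in[0,1]$,
\begin{equation}\label{eq:lip}
\|v(x,t)-v(y,s)\|\le L_v(\|x-y\|+|t-s|),\qquad\|v(0,t)\|\le B_v .
\end{equation}
\end{assumption}

\begin{assumption}[Oracle error]\label{ass:orc}
$\cE(\vorc)=O_\PP(\eFM)$.
\end{assumption}

\begin{assumption}[Log-moment]\label{ass:mom}
$\E_{\pi\sim\PP_\pi}\sum_{k=1}^K(\log\pi_k)^2<\infty$.
\end{assumption}

Since $\|T(\pi)\|^2\le2K\sum_k(\log\pi_k)^2$, Assumption~\ref{ass:mom} gives $\E\|Z_1\|^2<\infty$.

\begin{proposition}[Lower bound on the velocity error]\label{prop:floor}
Let $K\ge2$. There is $\varepsilon_0=\varepsilon_0(K,L_v,B_v)>0$ such that $\cE(v)\ge\varepsilon_0$ for every target $\PP_Z$ with a finite second moment and every field $v$ satisfying \eqref{eq:lip}.
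\end{proposition}

Together these results give Theorem~6 of \citet{shi}.

\begin{theorem}[Wasserstein error of LPSE-FM]\label{thm:main}
Under Condition~\ref{cond} and Assumptions~\ref{ass:lip}--\ref{ass:mom},
\[
\Err=O_\PP(\delta+\eFM+N^{-1}).
\]
In fact $\Err=O_\PP(\delta+\eFM)$ for every choice of $N$.
\end{theorem}

\begin{remark}
The second assertion is made in \citet{shi} under the restriction $N^{-1}=O(\delta+\eFM)$. Its removal reflects the weakness noted in the Introduction. For $K\ge2$, Proposition~\ref{prop:floor} forces $\liminf\eFM>0$, so no vanishing rate can be substituted for $\eFM$ while $L_v$ and $B_v$ are constants. As $\Err\le1+\sqrt2$, that proposition alone proves the theorem for $K\ge2$. Proposition~\ref{prop:decode} and Theorem~\ref{thm:mle} are needed for $K=1$, and for all $K$ in the next section.
\end{remark}

\section{Relaxing the Lipschitz assumption}\label{sec:relaxed}
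The lower bound arises because \eqref{eq:lip} limits variation in time uniformly over space. The following weaker assumption removes the obstruction.

\begin{assumption}[Linear growth]\label{ass:weak}
There are constants $L_v,B_v$ such that every $v\in\mathcal V$ satisfies, for all $x,y,s,t$,
\[
\|v(x,t)-v(y,s)\|\le L_v\bigl\{\|x-y\|+(1+\|x\|)|t-s|\bigr\},\qquad\|v(0,t)\|\le B_v .
\]
\end{assumption}

For example, the target $\PP_Z=\mathcal N(0,I_d)$ has velocity
\begin{equation}\label{eq:gauss}
v^*(x,t)=\frac{2t-1}{\sigma_t^2}\,x,\qquad\sigma_t^2=t^2+(1-t)^2,
\end{equation}
which satisfies these inequalities. The velocity error can therefore be zero.

\begin{theorem}[Error under linear growth]\label{thm:relaxed}
Fix $K$ and $\PP_\pi$, and suppose that Condition~\ref{cond} and Assumptions~\ref{ass:mom} and~\ref{ass:weak} hold. There is a constant $C$ with the following properties.
\begin{enumerate}
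\item[(a)] With probability tending to one all the $\check\pi_j$ are unique, and $m^{-1}\|\widehat\Pi-\Pi\|_F^2=O_\PP(\delta^2)$.
\item[(b)] For any training rule, $\Err\le O_\PP(\delta)+C\{\cE(\hat v)+N^{-1}\}$.
\item[(c)] Suppose also that Assumption~\ref{ass:orc} holds and that $\hat v$ minimizes $\cL(\,\cdot\,;\hat\mu)$ over $\mathcal V$. With $\omega=W_2(\hat\mu,\PP_Z)$,
\[
\Err\le O_\PP(\delta+\eFM+N^{-1})+C\sqrt\omega .
\]
If the weights are clipped at a level $\kappa\to0$ with $\delta=o(\kappa)$, then $\omega=o_\PP(1)$.
\end{enumerate}
\end{theorem}

With exact minimization and such clipping, LPSE-FM is thus consistent whenever $\eFM\to0$ and $N\to\infty$. One might hope to drop the term $\sqrt\omega$ by appealing to part~(a). The next example shows that mean-square accuracy of the weights does not suffice for this.

\begin{proposition}[Sensitivity of training]\label{prop:example}
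Let $K=2$ and $\PP_Z=\mathcal N(0,1)$. There are sequences $m,N\to\infty$ and $\rho\to0$, classes $\mathcal V=\{v^*,v'\}$ satisfying Assumption~\ref{ass:weak}, and perturbed weights $\Pi'$ with the following properties.
\begin{enumerate}
\item[(a)] $m^{-1}\|\Pi'-\Pi\|_F^2=O_\PP(\rho^2)$, and all entries of $\Pi'$ exceed $\rho$.
\item[(b)] With probability tending to one, the unique loss minimizer is $v^*$ for the weights $\Pi$ and $v'$ for the weights $\Pi'$.
\item[(c)] The law $\PP'_\pi$ generated by $v'$ satisfies $W_1(\PP_\pi,\PP'_\pi)/(\rho+N^{-1})\to\infty$.
\end{enumerate}
\end{proposition}

\section{Discussion}
Under its stated hypotheses, the LPSE-FM error bound follows from a coupling of clocks, an induction on the list length and a compactness argument. The first two give quantitative estimates that make no assumption on the flow. The third shows that, for $K\ge2$, a bound tending to zero requires a change in Assumption~\ref{ass:lip}.

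We leave one question open. Under Assumption~\ref{ass:weak} in place of Assumption~\ref{ass:lip}, we neither prove nor refute the rate $\delta+\eFM+N^{-1}$ with the oracle error. The perturbation in Proposition~\ref{prop:example} is constructed by hand and is not the likelihood estimator. It shows that a proof would have to use more about $\widehat\Pi$ than its mean-square error, or more about $\mathcal V$ than its regularity. We also make no claim about the intermediate comparison of flows in Theorem~4 of \citet{shi}, which our proof bypasses.

\appendix
\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Proposition~\ref{prop:decode}}
Give each item $i$ an independent exponential clock of rate $e^{q_i}$. By lack of memory, the first $\ell$ items to ring form a list with law $\PL_\ell(q)$.

Suppose that only the clock of item $a$ is changed, and let $b_1,\dots,b_{n-1}$ be the other items in ringing order. Both before and after the change, $b_k$ is listed for $k<\ell$ and unlisted for $k>\ell$. Thus only pairs containing $a$, or $b_\ell$ when $\ell<n$, are affected. There are at most $2(n-1)$ such pairs, so the list moves by at most $4/n$ in $d_\tau$.

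Now couple the clocks for $q$ and $q'$, independently over items. For item $i$, take the faster clock to be the minimum of the slower one and an independent clock of rate $|e^{q_i}-e^{q_i'}|$. The two differ with probability $1-e^{-|q_i-q'_i|}\le|q_i-q_i'|$. Changing the clocks one at a time gives
\[
\E\,d_\tau(R,R')\le\frac4n\sum_{i=1}^n|q_i-q_i'|\le\frac4{\sqrt n}\|q-q'\| .
\]
Apply this with $q=H\pi$ and $q'=H'\pi'$, where $(\pi,\pi')$ is an optimal coupling of $\mu$ and $\mu'$. The result follows from $\|q-q'\|\le\|H\|\,\|\pi-\pi'\|+\|H-H'\|_F$.\qed

\subsection{Proof of Theorem~\ref{thm:mle}}
The Hellinger affinity of two laws $P,P'$ on a finite set is $\sum_r\sqrt{P(r)P'(r)}$.

\begin{lemma}[Affinity bound]\label{lem:affinity}
Let $q,q'\in[-B,B]^n$ have coordinate sums zero, and let $c=e^{-4B}/40$. For $\ell\in[n]$, the affinity of $\PL_\ell(q)$ and $\PL_\ell(q')$ is at most $\exp(-c\ell\|q-q'\|^2/n)$.
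\end{lemma}

\begin{proof}
Put $u=q-q'$. For $A\subseteq[n]$, let $\bar u_A$ be the mean of $u$ over $A$ and let $D(A)=\sum_{i\in A}(u_i-\bar u_A)^2$, with $D(\emptyset)=0$. Let $F_k(A)$ be the affinity of the two laws of a top-$k$ list drawn from $A$. We prove by induction on $k$ that
\[
F_k(A)\le e^{-ckD(A)/n}\qquad\text{whenever }k\le|A| .
\]
The lemma is the case $A=[n]$, and the case $k=0$ is trivial.

Let $k\ge1$, and let $p_i,p_i'$ be the two probabilities of drawing $i$ first from $A$. They lie between $e^{-2B}/|A|$ and $e^{2B}/|A|$, and $\log(p_i/p_i')-u_i$ does not depend on $i$. Since $|\sqrt x-\sqrt y|\ge\frac12\sqrt{\min(x,y)}\,|\log(x/y)|$,
\begin{equation}\label{eq:onestep}
\sum_{i\in A}\sqrt{p_ip_i'}=1-\frac12\sum_{i\in A}\Bigl(\sqrt{p_i}-\sqrt{p_i'}\Bigr)^2\le1-\frac{e^{-2B}}{8n}D(A).
\end{equation}
For $|A|\ge2$, deleting $i$ lowers $D(A)$ by $\frac{|A|}{|A|-1}(u_i-\bar u_A)^2$. Hence $D(A\setminus\{i\})\ge D(A)-2(u_i-\bar u_A)^2$, and this also holds for $|A|=1$. Splitting on the first item and using the induction hypothesis,
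\[
F_k(A)=\sum_{i\in A}\sqrt{p_ip_i'}\,F_{k-1}(A\setminus\{i\})\le e^{-c(k-1)D(A)/n}\sum_{i\in A}\sqrt{p_ip_i'}\,e^{x_i},
\]
where $x_i=2c(k-1)(u_i-\bar u_A)^2/n\le32cB^2\le1$. Thus $e^{x_i}\le1+2x_i$. By \eqref{eq:onestep} and $(k-1)\sqrt{p_ip_i'}\le e^{2B}$, the last sum is at most
\[
1-\Bigl(\frac{e^{-2B}}8-4ce^{2B}\Bigr)\frac{D(A)}n=1-\frac{e^{-2B}}{40}\,\frac{D(A)}n\le e^{-cD(A)/n}.\qedhere
\]
\end{proof}

To prove the theorem, condition on $\Pi$ and put $\eta=1/(mn)$ and $L_*=\min_jL_j$. Any two feasible pairs satisfy
\[
\|H'\Pi'-H''\Pi''\|_{\max}\le\|H'-H''\|_{\max}+KB\|\Pi'-\Pi''\|_{\max}.
\]
Cover $[-B,B]^{nK}\times[0,1]^{Km}$ by a grid of cubes of side $\eta/(1+KB)$, and choose a feasible pair from each cube that contains one. The products form an $\eta$-net $\mathcal G\subseteq\mathcal Q$ for $\|\cdot\|_{\max}$, with $\log|\mathcal G|\lesssim K(m+n)\log(mn)$.

The log-likelihood is a sum of at most $mn$ terms, each $2$-Lipschitz for $\|\cdot\|_{\max}$. So a point $Q'\in\mathcal G$ within $\eta$ of $\widehat Q$ satisfies $\Lambda(Q')\ge\Lambda(\widehat Q)-2\ge\Lambda(Q)-2$. On the other hand, for each fixed $Q'\in\mathcal G$, Markov's inequality, independence and Lemma~\ref{lem:affinity} give
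\[
\PP\{\Lambda(Q')\ge\Lambda(Q)-2\}\le e\,\E\,e^{\{\Lambda(Q')-\Lambda(Q)\}/2}\le\exp\bigl(1-cL_*\|Q'-Q\|_F^2/n\bigr).
\]
By a union bound, for every $s>0$, with probability at least $1-e^{-s}$,
\[
\frac1{mn}\|\widehat Q-Q\|_F^2\le2\eta^2+\frac{2(\log|\mathcal G|+1+s)}{c\,mL_*}\lesssim(1+s)\delta^2 .
\]
This bound is uniform in $\Pi$. Condition~\ref{cond}(c) transfers it to $\widehat H$.\qed

\subsection{Proof of Proposition~\ref{prop:floor}}
\emph{No field satisfying \eqref{eq:lip} is exact.} Suppose that $v$ satisfies \eqref{eq:lip} and that, for an integrable target $Z_1$ with mean $b$,
\begin{equation}\label{eq:exact}
v(Z_t,t)=\E[Z_1-Z_0\mid Z_t]\quad\text{almost surely, for every }t\in[0,1].
\end{equation}
For $t<1$ the law of $Z_t$ has full support. Taking $t=0$ therefore gives $v(x,0)=b-x$ for all $x$. Taking $t=1$ gives $v(Z_1,1)=Z_1$, so
\[
\|2Z_1-b\|=\|v(Z_1,1)-v(Z_1,0)\|\le L_v\quad\text{almost surely}.
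\]
Since $Z_1-Z_0=2Z_1-2Z_{1/2}$, taking $t=1/2$ now gives $\|v(x,\frac12)-b+2x\|\le L_v$ for all $x$. But \eqref{eq:lip} also gives $\|v(x,\frac12)-b+x\|\le L_v/2$. Hence $\|x\|\le3L_v/2$ for every $x\in\R^d$, which is impossible as $d\ge1$.

\medskip
\emph{Compactness.} If the proposition fails, there are targets $Z_1^i$ and fields $v_i$ satisfying \eqref{eq:lip} whose errors $\cE_i$ tend to zero. For any target with a finite second moment and any such field,
\[
\frac{d}{dt}\E\|Z_t\|^2=2\,\E\langle Z_t,v^*(Z_t,t)\rangle\le(2L_v+2)\,\E\|Z_t\|^2+B_v^2+\E\|(v-v^*)(Z_t,t)\|^2 .
\]
Gr\"onwall's inequality thus shows that $\E\|Z_1^i\|^2$ is bounded. By tightness and the Arzel\`a--Ascoli theorem, along a subsequence $Z_1^i\to Z_1$ in law and $v_i\to v$ locally uniformly. The limit $Z_1$ is square integrable, and $v$ satisfies \eqref{eq:lip}.

For a continuous $f:\R^d\to[-1,1]$ and $s\in[0,1]$, conditioning on $Z_t^i$ gives
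\[
\Bigl\|\int_0^s\E\bigl[f(Z_t^i)\{v_i(Z_t^i,t)-Z_1^i+Z_0\}\bigr]dt\Bigr\|\le\cE_i\to0 .
\]
The random vectors in brackets are bounded in $L^2$, uniformly in $i$ and $t$, so we may pass to the limit. Thus $\E[f(Z_t)\{v(Z_t,t)-Z_1+Z_0\}]$ integrates to zero over every $[0,s]$. It is continuous in $t$, so it vanishes for every $t\in[0,1]$. As $f$ is arbitrary, \eqref{eq:exact} holds, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Proposition~\ref{prop:decode}, Theorem~\ref{thm:mle} and $\|H\|\le\sqrt{C_Hn}$ give
\begin{equation}\label{eq:reduce}
\Err\le\bigl(1+4\sqrt{C_H}\bigr)W_1(\PP_\pi,\widehat\PP_\pi)+O_\PP(\delta).
\end{equation}
If $K=1$, the simplex is a point and $W_1(\PP_\pi,\widehat\PP_\pi)=0$. If $K\ge2$, the simplex has diameter $\sqrt2$, and Proposition~\ref{prop:floor} applied to $\vorc$ gives
\[
W_1(\PP_\pi,\widehat\PP_\pi)\le\sqrt2\le\frac{\sqrt2}{\varepsilon_0}\,\cE(\vorc)=O_\PP(\eFM).
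\]
Since $K\le1/c_\Pi$, one value of $\varepsilon_0$ serves along the whole sequence. Hence $\Err=O_\PP(\delta+\eFM)$.\qed

\section{Proofs for Section~\ref{sec:relaxed}}
We use two standard facts \citep[Chapter~6]{villani}. For laws on $\R^d$ with finite first moments, $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$; by mollification, $f$ may be taken to be $C^1$. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments.

\subsection{Proof of Theorem~\ref{thm:relaxed}}
\begin{lemma}[Euler error]\label{lem:euler}
Suppose that Assumptions~\ref{ass:mom} and~\ref{ass:weak} hold, and let $\Gamma=L_v(1+2\|Z_0\|+2\|Z_1\|)$. For every $v\in\mathcal V$, the law of $T^{-1}(\Phi_v(Z_0))$ is within $e^{L_v}\{\cE(v)+\E\Gamma/N\}$ of $\PP_\pi$ in $W_1$.
\end{lemma}

\begin{proof}
The path $V_t=v(Z_t,t)$ is $\Gamma$-Lipschitz. On $[t_k,t_{k+1}]$ put $Y_t=Z_t+(t_{k+1}-t)V_t$. This path runs from $S_k(Z_{t_k})$ to $Z_{t_{k+1}}$, and for almost every $t$ its derivative is within $\Gamma/N$ of $Z_1-Z_0-V_t$. For $f\in C^1$ with $\|\nabla f\|\le1$, it follows that
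\begin{align*}
\E f(Z_{t_{k+1}})-\E f(S_k(Z_{t_k}))
&\le\int_{t_k}^{t_{k+1}}\E\langle\nabla f(Y_t),Z_1-Z_0-V_t\rangle\,dt+\frac{\E\Gamma}{N^2}\\
&\le\int_{t_k}^{t_{k+1}}\E\|(v^*-v)(Z_t,t)\|\,dt+\frac{\E\Gamma}{N^2}=:\beta_k .
\end{align*}
In the second step we conditioned on $Z_t$, of which $Y_t$ and $V_t$ are functions.

Let $\alpha_k$ be the $W_1$ distance between the laws of $Z_{t_k}$ and of the $k$th Euler iterate. Since $S_k$ is $(1+L_v/N)$-Lipschitz, $\alpha_{k+1}\le(1+L_v/N)\alpha_k+\beta_k$. As $\alpha_0=0$,
\[
\alpha_N\le e^{L_v}\sum_k\beta_k\le e^{L_v}\{\cE(v)+\E\Gamma/N\}.
\]
Finally, $T^{-1}$ is $1$-Lipschitz. Indeed, its Jacobian consists of $d$ columns of the symmetric matrix $\operatorname{diag}(\pi)-\pi\pi^\top$, whose eigenvalues lie in $[0,1]$.
\end{proof}

\emph{Part (a).} By Theorem~\ref{thm:mle} and $\delta\to0$, the least singular value of $\widehat H$ is at least $\frac12\sqrt{c_Hn}$ with probability tending to one. On this event $\check\pi_j$ is unique. The vector $\widehat H\check\pi_j$ is the projection of $\hat q_j$ onto an affine space containing $\widehat H\pi_j$, so
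\[
\tfrac12\sqrt{c_Hn}\,\|\check\pi_j-\pi_j\|\le\|\hat q_j-\widehat H\pi_j\|\le\|\hat q_j-q_j\|+\|\widehat H-H\|_F .
\]
Also $\|\hat\pi_j-\check\pi_j\|_1=2\,\one^\top[-\check\pi_j]_+\le2\|\check\pi_j-\pi_j\|_1$, whence $\|\hat\pi_j-\pi_j\|\le3\sqrt K\,\|\check\pi_j-\pi_j\|$. Square, average over $j$, and apply Theorem~\ref{thm:mle}.

\emph{Part (b).} Inequality \eqref{eq:reduce} uses only Condition~\ref{cond}. Combine it with Lemma~\ref{lem:euler} for $v=\hat v$.

\emph{Part (c).} Couple $\hat\mu$ and $\PP_Z$ optimally, independently of $Z_0$. Minkowski's inequality gives $|\cL(v;\hat\mu)^{1/2}-\cL(v;\PP_Z)^{1/2}|\le(1+L_v)\omega$ for every $v\in\mathcal V$. Since $\hat v$ is a minimizer,
\[
\cL(\hat v;\PP_Z)^{1/2}\le\cL(\vorc;\PP_Z)^{1/2}+2(1+L_v)\omega .
\]
The loss $\cL(v;\PP_Z)=\cL(v^*;\PP_Z)+\cE(v)^2$ is bounded on $\mathcal V$ by a constant. Squaring therefore yields $\cE(\hat v)^2\le\cE(\vorc)^2+C(\omega+\omega^2)$. The stated bound follows from (b) if $\omega\le1$, and from $\Err\le1+\sqrt2$ otherwise.

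Under clipping, the $k$th coordinate of $\hat z_j$ is $\log\max(\hat\pi_{jk},\kappa)-\log\max(\hat\pi_{jK},\kappa)$. For $\kappa\le1$,
\[
|\log\max(\hat\pi_{jk},\kappa)-\log\pi_{jk}|\le\kappa^{-1}|\hat\pi_{jk}-\pi_{jk}|+|\log\pi_{jk}|\,1\{\pi_{jk}<\kappa\}.
\]
The square of the last term has expectation $o(1)$ by Assumption~\ref{ass:mom}. With (a), this gives $m^{-1}\sum_j\|\hat z_j-z_j\|^2=O_\PP(\delta^2/\kappa^2)+o_\PP(1)=o_\PP(1)$. Moreover $m\to\infty$, because $L\lesssim n$ implies $m^{-1}\lesssim\delta^2$. By the law of large numbers, the empirical law of the $z_j$ tends to $\PP_Z$ in $W_2$. Hence $\omega=o_\PP(1)$.\qed

\subsection{Proof of Proposition~\ref{prop:example}}
Let $a\to\infty$, and put $p=\PP(|Z_1|>a)$ and $\rho=e^{-a}\sqrt p$. Define $\psi(z)=z$ for $|z|\le a$ and $\psi(z)=8a\sgn z$ otherwise. Set $\pi_j'=T^{-1}(\psi(z_j))$. Then $\|\pi_j'-\pi_j\|\le\sqrt2\,e^{-a}1\{|z_j|>a\}$. Both entries of $\pi'_j$ are at least $e^{-8a}/2$, which exceeds $\rho$ for large $a$ because $p\le e^{-a^2/2}$. This proves (a).

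Take $v^*$ from \eqref{eq:gauss}, and let
\[
w(x)=\sgn(x)\min\{[\,|x|-4a\,]_+,1\},\qquad v'=v^*+w+\sqrt p .
\]
Assumption~\ref{ass:weak} holds with constants independent of $a$. Let $\nu$ be the law of $Z'=\psi(Z_1)$, and write
\[
X_t=(1-t)Z_0+tZ',\qquad\xi_t=Z'-Z_0-v^*(X_t,t)=\frac{(1-t)Z'-tZ_0}{\sigma_t^2}.
\]
By symmetry $\E w(X_t)=\E\xi_t=0$, so
\begin{equation}\label{eq:gap}
\cL(v';\nu)-\cL(v^*;\nu)=p+\int_0^1\E\bigl[w(X_t)^2-2w(X_t)\xi_t\bigr]dt .
\end{equation}
On $\{|Z'|\le a\}$, the bracket vanishes unless $|Z_0|>3a$, so this event contributes $O(e^{-9a^2/2})=o(p)$. The two events $\{Z'=\pm8a\}$ together contribute $p$ times
\[
O(1)-16a\int_0^1\frac{1-t}{\sigma_t^2}\,\E\,w\bigl(8at+(1-t)Z_0\bigr)\,dt .
\]
This tends to $-\infty$, since the expectation tends to $1$ for $t>1/2$ and to $0$ for $t<1/2$. Thus \eqref{eq:gap} is negative for large $a$. With $\PP_Z$ in place of $\nu$, the difference of losses is $\cE(v')^2>0$. Choosing $m$ large enough in terms of $a$, the law of large numbers gives (b).

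For (c), take $N\ge\max(2L_v,1/\rho)$, and let $Y=\Phi_{v^*+w}(Z_0)$ and $Y'=\Phi_{v'}(Z_0)$. The field $v^*+w$ is odd in $x$, so $Y$ is symmetric and $|Y|\le e^{L_v}|Z_0|$. The gaps between the two sequences of iterates satisfy $\gamma_0=0$ and $\gamma_{k+1}\ge(1-L_v/N)\gamma_k+\sqrt p/N$. Hence $Y'-Y\ge e^{-2L_v}\sqrt p$.

The first coordinate of $T^{-1}$ is the logistic function $g$, and $\E g(Y)=\E g(Z_1)=1/2$ by symmetry. The derivative $g'$ is positive, and is bounded below on compact sets. Restricting to $\{|Z_0|\le1\}$ therefore gives
\[
W_1(\PP_\pi,\PP_\pi')\ge\E\{g(Y')-g(Y)\}\ge c_0\sqrt p=c_0e^a\rho
\]
for a constant $c_0>0$. Since $N^{-1}\le\rho$, this proves (c).\qed

\end{document}
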